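\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,dsfont}
\usepackage[bookmarks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sltwo}{\mathfrak{sl}_2}

\begin{document}
\title{Strict contraction of product channels: Superactivation by a single channel use is undecidable}
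\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doeblin coefficients can certify, by a finite computation, that all the channels $\cM\otimes\cN^{\otimes n}$ strictly contract the trace distance. We show that no method of this kind is complete. For one fixed quantum channel $\cN$, it is undecidable whether a given channel $\cM$ of fixed dimension has this property for every $n$. All Kraus operators are rational and both channels have vanishing zero-error capacity. The two cases can be far apart: either not one bit is ever sent without error, or the single use of $\cM$ lets $\cN$ transmit qubits perfectly at a positive rate. We also show that it is undecidable whether one given channel has an unassisted zero-error code of rate one at some finite blocklength. The proofs rest on a rigidity statement for arbitrary entangled inputs, obtained from a curve without automorphisms by reduction modulo a prime. The case in which $\cM$ is also used many times remains open.
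\end{abstract}

\section{Introduction}

A classical channel strictly contracts the total variation distance exactly when any two input letters can produce a common output letter. This property passes to products of channels, and it says that the zero-error capacity vanishes~\cite{shannon}. If all input letters have an output in common, Doeblin's minorization~\cite{doeblin} makes the statement quantitative.

Hirche~\cite{hirche} introduced a quantum Doeblin coefficient $\alpha$, which is the best constant in the minorization of~\cite{wolf}. It is a semidefinite program (SDP), it is supermultiplicative, and $1-\alpha$ bounds the trace distance contraction coefficient $\eta_{\tr}$. Together, this gives
\begin{align}
 \eta_{\tr}(\cM\otimes\cN^{\otimes n})\leq 1-\alpha(\cM)\,\alpha(\cN)^n. \label{Eq:Doeblin}
\end{align}
Two SDPs can therefore certify infinitely many strict contractions. Since $\alpha$ may vanish although $\eta_{\tr}<1$, several refinements are given in~\cite{hirche}, together with the question of whether they catch every case of strict contraction. Further variants appear in~\cite{george}. For a single channel the situation was clarified in~\cite{delsol}. Doeblin coefficients can miss strict contraction and deciding it is NP-hard, but a hierarchy of SDPs converges to $\eta_{\tr}$. Every individual strictly contractive channel thus has a finite certificate. In this work we ask whether the same is true for the whole family in Equation~\eqref{Eq:Doeblin}, that is, for the statement
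\begin{align}
 \eta_{\tr}(\cM\otimes\cN^{\otimes n})<1\qquad\forall n. \label{Eq:Question}
\end{align}

Checking the two factors is not enough, because zero-error communication can be superactivated~\cite{duan,cch,cs}. For zero-error quantum communication, Shirokov showed that many uses may be needed~\cite{shirokov1} and gave a superactivation involving three channels~\cite{shirokov2}. Undecidability is known for entanglement-assisted one-shot zero-error problems~\cite{bmz,douglas}, where it comes from the unbounded dimension of the shared state. The quantum capacity was recently shown to be uncomputable~\cite{qcap}. We are not aware of an undecidability result for unassisted zero-error classical communication over finite-dimensional memoryless channels.

We give three. First, the statement in Equation~\eqref{Eq:Question} is undecidable. This holds for a fixed $\cN$ and for channels $\cM$ of fixed dimension, all with rational Kraus operators and vanishing zero-error capacity. No refinement of the Doeblin coefficient, and no hierarchy, can therefore certify all true instances. Second, we can arrange that whenever Equation~\eqref{Eq:Question} fails, the product transmits qubits perfectly at a rate within a constant of the logarithm of the input dimension of $\cN$. Third, for a single given channel, it is undecidable whether $n$ uses carry $n$ bits without error for some $n$.

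In the first two results $\cM$ is used once, and the third concerns finite blocklengths. We do not prove that positivity of the zero-error capacity of a single channel is undecidable.

It is not hard to build channels that multiply matrices when the sender links their inputs by maximally entangled states. Undecidable problems about matrix products have been used in quantum information before, see e.g.~\cite{wcp}. The difficulty is to exclude every other input state, for all $n$ at once. Our main technical result does this by forcing such a link to be present.

Section~\ref{Sec:Background} collects definitions and elementary tools. The rigidity statement is proven in Section~\ref{Sec:Rigid} and the first result in Section~\ref{Sec:Undecidable}. Section~\ref{Sec:Applications} contains the other two, and Section~\ref{Sec:Conclusions} discusses what is left open.

\section{Background and definitions}\label{Sec:Background}

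All systems are finite-dimensional. The trace distance contraction coefficient of a channel $\cN$ is~\cite{ruskai}
\begin{align}
 \eta_{\tr}(\cN)&=\sup_{\rho\neq\sigma}\frac{\|\cN(\rho)-\cN(\sigma)\|_1}{\|\rho-\sigma\|_1}\\
 &=\max_{\psi\perp\phi}\tfrac12\big\|\cN(|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|)\big\|_1 .
\end{align}
If $\cN$ has Kraus operators $K_i$, its confusability graph~\cite{duan,dsw} is the matrix space
\begin{align}
 \cS(\cN)=\spn\{K_i^\dagger K_j\},
\end{align}
and $\cS(\cM\otimes\cN)=\cS(\cM)\otimes\cS(\cN)$. A \textit{zero} of a matrix space $S$ is a pair of non-zero vectors $(u,v)$ with
\begin{align}
 u^TFv=0\qquad\forall F\in S.
\end{align}
The inputs $\psi,\phi$ have orthogonal outputs exactly when $(\psi^*,\phi)$ is a zero of $\cS(\cN)$, where $\psi^*$ is the complex conjugate. Hence,
\begin{align}
 \eta_{\tr}(\cN)=1\iff\cS(\cN)\text{ has a zero}. \label{Eq:zero}
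\end{align}
A zero-error code is a set of inputs with pairwise orthogonal outputs, and these inputs can be taken pure. The zero-error capacity $C_0(\cN)$ vanishes if and only if $\eta_{\tr}(\cN^{\otimes n})<1$ for all $n$. A $q$-dimensional quantum system can be transmitted perfectly if there is an injective linear map $E$ from $\CC^q$ to the input space with $E^\dagger FE\in\CC\Id$ for all $F\in\cS(\cN)$~\cite{kl}.

We write $\MM_d$ for the $d\times d$ matrices and $\sltwo$ for the traceless $2\times2$ matrices. Annihilators $S^\perp$ refer to the bilinear pairing $\langle F,G\rangle=\tr F^TG$. A space is \textit{rational} if it is spanned by rational matrices, and a channel is rational if it is given by rational Kraus operators. The \textit{join} of spaces $S_0,\dots,S_g$ is the space of block matrices whose $i$-th diagonal block lies in $S_i$ and whose off-diagonal blocks are arbitrary.

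\begin{lemma}\label{Lem:remove}
Let $R$ be a matrix space.
\begin{enumerate}
\item Let $P$ be $\sltwo$ or the space of all matrices of some, possibly rectangular, format. Then $R\otimes P$ has a zero if and only if $R$ has one.
\item Let $S$ be the join of $S_0,\dots,S_g$. Then $R\otimes S^{\otimes n}$ has a zero if and only if some $R\otimes S_{i_1}\otimes\dots\otimes S_{i_k}$ with $0\leq k\leq n$ has one.
\end{enumerate}
\end{lemma}
\begin{proof}
A zero stays a zero when we tensor it with non-zero vectors on additional factors. This gives one direction in both parts. For the converse in the first part, choose $ab^T\in P$ such that contracting the last factor of $u$ with $a$, and that of $v$ with $b$, gives non-zero vectors. For $\sltwo$, the choice $a=(1,t)^T$, $b=(t,-1)^T$ works for all but finitely many $t$. The contracted vectors form a zero of $R$.

In the second part, $S$ is invariant under left and right multiplication by the block projectors. We may therefore replace each of $u$ and $v$ by a non-zero component that lies in one block in every factor. Factors in which the two blocks differ are removed by the first part.
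\end{proof}

Every self-adjoint matrix space containing $\Id$ is a confusability graph~\cite{duan,dsw}. We need a rational version.

\begin{lemma}\label{Lem:realize}
Let $S\subseteq\MM_D$ be rational and closed under transposition, and let a rational positive definite matrix in $S$ be given. Then one can compute an invertible rational matrix $L$ and a rational channel $\cN$ such that
\begin{align}
 \cS(\cN)=L^T(S\otimes\MM_4)L .
\end{align}
The input dimension of $\cN$ is $4D$, and its output dimension depends only on $D$.
\end{lemma}
\begin{proof}
See Appendix~\ref{App:realize}.
\end{proof}
We say that $\cN$ \textit{realizes} $S$. By Lemma~\ref{Lem:remove}, a product of such channels has $\eta_{\tr}=1$ exactly when the product of the realized spaces has a zero. Classical and quantum codes for the spaces become codes for the channels by appending a fixed vector of $\CC^4$ and applying $L^{-1}$ in every factor.

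Finally, we will use reduction modulo a prime $p$. We give vectors and matrices over $\overline{\QQ}_p$ the norm $\|\cdot\|$ equal to the largest $p$-adic absolute value of an entry. An object of norm at most one is called \textit{integral}, and a bar denotes its reduction to $\overline{\FF}_p$. We also use the Lefschetz principle~\cite[Section~2.2]{marker}. A first-order statement with rational coefficients has the same truth value over all algebraically closed fields of characteristic zero, and over $\overline{\FF}_p$ for all sufficiently large $p$.

\begin{lemma}\label{Lem:reduce}
Let $S\subseteq\MM_d$ be rational and let $\Gamma\subseteq\overline{\FF}_p^{\,d}$ be an irreducible variety that spans the whole space. Assume that for every $x\in\Gamma$ the space $S$, taken over $\overline{\QQ}_p$, contains an integral matrix with reduction $xx^T$. Then no $S^{\otimes n}$ has a zero.
\end{lemma}
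\begin{proof}
It suffices to work over $\overline{\QQ}_p$. Let $\|u\|=\|v\|=1$. As multilinear forms, $\bar u$ and $\bar v$ are non-zero functions on the irreducible variety $\Gamma^n$. They are therefore both non-zero at some point. The tensor product $F$ of the matrices belonging to this point satisfies $|u^TFv|=1$.
\end{proof}
This is an arithmetic form of an argument in~\cite{cch}. There, stability of unextendible product bases under tensor products~\cite{upb} is used to show that generic subspaces stay unextendible in all tensor powers.

\section{A rigid pair of matrix spaces}\label{Sec:Rigid}

Let $\omega=\sum_ie_i\otimes e_i$ be the unnormalized maximally entangled vector. It satisfies
\begin{align}
 \omega^T(F\otimes G)\,\omega=\langle F,G\rangle. \label{Eq:link}
\end{align}
For $B\subseteq W$, the pair $(\omega,\omega)$ is therefore a zero of $W^\perp\otimes B$. This is the mechanism behind superactivation in~\cite{duan,cch}. We now construct $B$ and $W$ for which it is the only mechanism, however many copies of $B$ are available. We write $\omega_{0j}$ for $\omega$ placed on the factors $0$ and $j$.

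\begin{proposition}\label{Prop:rigid}
For every $m\geq1$ there are a dimension $d$, non-zero rational spaces $B$ and $Y$ of symmetric $d\times d$ matrices, and injective rational linear maps $X_1,\dots,X_m$ from $Y$ to the symmetric matrices, such that the sum
\begin{align}
 W=B\oplus X_1Y\oplus\dots\oplus X_mY
\end{align}
is direct and the following hold.
\begin{enumerate}
\item (Positivity) $B$ contains a rational positive definite matrix.
\item (No zeros) Neither $B^{\otimes n}$ nor $(W^\perp)^{\otimes n}$ has a zero, for any $n$.
\item (Rigidity) For all $n\geq0$ and $N\geq1$, every zero of $W^\perp\otimes B^{\otimes n}\otimes\MM_N$ has the form
\begin{align}
 u=\omega_{0j}\otimes u',\qquad v=\omega_{0j}\otimes v'
\end{align}
for some $1\leq j\leq n$. Here $0$ labels the factor $W^\perp$ and $j$ labels the $j$-th copy of $B$.
\end{enumerate}
\end{proposition}

The idea is as follows. Modulo $p$, the space $B$ is spanned by the matrices $xx^T$ with $x$ on an algebraic curve. A zero then defines a map from a product of copies of the curve to the curve itself. If the curve has genus three and no automorphisms, this map is a constant or a coordinate projection. A perturbation of size $|p|$ excludes the constants, and the projections give $\omega_{0j}$.

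\subsection{The construction}

The next lemma lists what we need from the curve. Recall that the Hankel matrices are spanned by $h_th_t^T$ with $h_t=(1,t,\dots,t^{d-1})^T$.

\begin{lemma}\label{Lem:curve}
For every $m$ there are $d\geq2$, a rational space $Y$ of symmetric $d\times d$ matrices containing a rational positive definite matrix, and injective rational linear maps $X_0,\dots,X_m$ from $Y$ to the symmetric matrices that annihilate all Hankel matrices, with the following properties. The sums
\begin{align}
 W_0&=Y\oplus X_1Y\oplus\dots\oplus X_mY,\\
 V&=W_0\oplus X_0Y
\end{align}
are direct. For every sufficiently large prime $p$, the cone $\Gamma=\{x:xx^T\in Y\}$ satisfies over $\overline{\FF}_p$:
\begin{itemize}
\item[(a)] $\Gamma$ is irreducible and spans the whole space.
\item[(b)] Every matrix of rank at most two in $V$ lies in $Y$.
\item[(c)] $\Gamma$ contains no two-dimensional subspace. A matrix $P$ with $P\Gamma\subseteq\Gamma$ is scalar or has rank at most one.
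\item[(d)] If $(Px)x^T+x(P'x)^T\in V$ for all $x\in\Gamma$, then $P$ and $P'$ are scalar.
\end{itemize}
Moreover, over $\overline{\QQ}_p$:
\begin{itemize}
\item[(e)] Every point of $\Gamma$ over $\overline{\FF}_p$ is the reduction of an integral $x$ with $xx^T\in Y$.
\item[(f)] If $\|a\|=\|b\|=1$ and $ab^T$ has distance at most $|p|$ from $W_0$, then $a_0b_0^T\in W_0$ for some $a_0,b_0$ at distance at most $|p|$ from $a,b$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{App:curve}.
\end{proof}

Take a rational basis of $Y$, add its images under the $X_i$, and complete to a rational basis of $\MM_d$. We fix a prime $p$ as in Lemma~\ref{Lem:curve} for which this change of basis and its inverse are integral. The norm of a matrix is then the norm of its coordinate vector.

Let $\Theta$ be a rational linear map on $\MM_d$ with
\begin{align}
 \langle\Theta(Q),X_0y\rangle=\langle Q,y\rangle,\qquad\Theta(Q)\in W_0^\perp, \label{Eq:Theta}
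\end{align}
for all $Q$ and all $y\in Y$. Fix a prime $\ell\neq p$ that divides no denominator of $\Theta$, and a rational positive definite $y_+\in Y$. We set $\epsilon=p/\ell^s$, with $s\geq1$ so large that $y_++\epsilon X_0y_+$ is positive definite, and define
\begin{align}
 B=\{y+\epsilon X_0y:y\in Y\}.
\end{align}
Thus $\epsilon$ is small as a real and as a $p$-adic number, but large as an $\ell$-adic number. Norms and reductions refer to $p$ unless stated otherwise. Note that $|\epsilon|=|p|$ and that integral elements of $W$ reduce to elements of $W_0$.

\begin{lemma}\label{Lem:distance}
Every rank one matrix of norm one has distance at least $|p|$ from $W$.
\end{lemma}
\begin{proof}
Assume that $\|a\|=\|b\|=1$ and
\begin{align}
 ab^T=w+\epsilon X_0y+\Delta,\qquad\|\Delta\|<|p|,
\end{align}
where $w\in W_0$ has $Y$-component $y$. Then $w$ and $y$ are integral. The matrix $\bar w=\bar a\bar b^T$ has rank one, so (b) gives $\bar y=\bar w\neq0$. Take $a_0,b_0$ from (f) and consider
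\begin{align}
 \frac{ab^T-a_0b_0^T}{\epsilon}=\frac{w-a_0b_0^T}{\epsilon}+X_0y+\frac{\Delta}{\epsilon}.
\end{align}
The left side is integral and has rank at most two. The first term on the right lies in $W_0$ and is integral, because all other terms are. The reduction of the left side therefore lies in $V$ and has the non-zero component $X_0\bar y$. This contradicts (b).
\end{proof}

\begin{lemma}\label{Lem:classify}
Work over $k=\overline{\FF}_p$ and let $\Lambda=\Gamma^n\times k^N$. Let $u(z)$ and $v(z)$ be non-zero multilinear functions of $z=(z_1,\dots,z_{n+1})\in(k^d)^n\times k^N$ with values in $k^d$, such that $u(z)v(z)^T\in V$ on $\Lambda$. Then one of the following holds, for some scalar multilinear forms $f$ and $g$.
\begin{itemize}
\item[(i)] $u(z)=f(z)\,x$ and $v(z)=g(z)\,x$ for a fixed vector $x$.
\item[(ii)] $u(z)=f(z')\,z_j$ and $v(z)=g(z')\,z_j$ for some $j\leq n$, where $z'$ is $z$ without $z_j$.
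\end{itemize}
\end{lemma}
\begin{proof}
By (a), $\Lambda$ is irreducible and a multilinear function is determined by its values on $\Lambda$. Both $u(z)$ and $v(z)$ are non-zero on a dense open subset. There, (b) shows that $u(z)v(z)^T$ lies in $Y$ and is hence symmetric. The two vectors are thus parallel and lie in $\Gamma$. By density, $u(z)\in\Gamma$ on all of $\Lambda$. For each $j$ and each choice of $z'$, consider the linear map $z_j\mapsto u(z)$. By (c), it has rank at most one, or else $j\leq n$ and it is scalar.

Suppose that it has rank at least two for some $j$ and $z'$. This then holds for a dense open set of $z'$, so the map is scalar for all $z'$, and $u(z)=f(z')z_j$. By density, $v(z)$ is a multiple of $z_j$ on all of $\Lambda$. A matrix that has all non-zero points of $\Gamma$ as eigenvectors is scalar, since the irreducible set $\Gamma$ lies in one eigenspace and spans. This gives (ii).

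Otherwise all these maps have rank at most one. Changing one coordinate of $z$ then preserves the line spanned by $u(z)$, provided that both values are non-zero. For a dense open set of pairs in $\Lambda\times\Lambda$, we can pass from the first point to the second, one coordinate at a time, without $u$ vanishing. Hence all values of $u$ lie on one line, and so do those of $v$. This gives (i).
\end{proof}

\subsection{Proof of rigidity}

\begin{proof}[Proof of Proposition~\ref{Prop:rigid}]
The first property holds by the choice of $s$. For the second, let $x$ be a lift as in (e). Then
\begin{align}
 F_x=xx^T+\epsilon X_0(xx^T)\in B \label{Eq:Fx}
\end{align}
reduces to $\bar x\bar x^T$, so Lemma~\ref{Lem:reduce} applies to $B$. If $Q$ is a Hankel matrix, Equation~\eqref{Eq:Theta} shows that
\begin{align}
 Q-\epsilon^{-1}\Theta(Q)\in W^\perp .
\end{align}
For $Q=h_th_t^T$ with $t$ integral at $\ell$, this matrix has the same reduction at $\ell$ as $Q$. Lemma~\ref{Lem:reduce} therefore applies to $W^\perp$, with the prime $\ell$ and the curve $\{h_t\}$.

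We turn to the third property. For fixed $n$ and $N$ it is a first-order statement, so we may work over $\overline{\QQ}_p$. Let $(u,v)$ be a zero with $\|u\|=\|v\|=1$. We regard $u$ and $v$ as matrices whose $d$ rows are indexed by the factor $0$. Being a zero then means
\begin{align}
 uFv^T\in W\qquad\forall F\in B^{\otimes n}\otimes\MM_N. \label{Eq:inW}
\end{align}
Given $z\in\Lambda$, choose integral lifts $x_1,\dots,x_{n+1}$ of its coordinates, the first $n$ as in (e), and set
\begin{align}
 Z&=x_1\otimes\dots\otimes x_{n+1},\\
 F&=F_{x_1}\otimes\dots\otimes F_{x_n}\otimes x_{n+1}x_{n+1}^T. \label{Eq:F}
\end{align}
Then $F=ZZ^T+\epsilon H$ with $H$ integral. Reducing Equation~\eqref{Eq:inW} shows that $\bar u$ and $\bar v$ satisfy the assumptions of Lemma~\ref{Lem:classify}.

Suppose that case (i) holds. Choose $z$ with $f(z)g(z)\neq0$ and let $R=(uZ)(vZ)^T$. Both $R$ and $uHv^T$ reduce to multiples of $xx^T$, and $\bar R\neq0$. There is hence an integral scalar $c$ with $\|uHv^T-cR\|<1$, and
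\begin{align}
 \big\|uFv^T-(1+\epsilon c)R\big\|<|p| .
\end{align}
As $uFv^T\in W$, this contradicts Lemma~\ref{Lem:distance}.

So case (ii) holds for some $j$. Write $u$ and $v$ as $d\times d$ block matrices with respect to the factors $0$ and $j$, the blocks being row vectors. Let $u'$ and $v'$ be their $(1,1)$ blocks. Then
\begin{align}
 u=\Id\otimes u'+\xi,\qquad v=\Id\otimes v'+\xi',
\end{align}
where $u',v'$ reduce to $f,g$, and where $\xi,\xi'$ have norm less than one and vanishing $(1,1)$ blocks. It remains to show $\xi=\xi'=0$, since $\Id\otimes u'$ is the matrix form of $\omega_{0j}\otimes u'$.

Assume otherwise, and let $c$ be an entry of $\xi$ or $\xi'$ of largest absolute value. For $F$ as in Equation~\eqref{Eq:F}, the matrix $(\Id\otimes u')F(\Id\otimes v')^T$ is a multiple of $F_{x_j}$ and lies in $W$. Subtracting it in Equation~\eqref{Eq:inW} gives
\begin{align}
 \xi F(\Id\otimes v')^T+(\Id\otimes u')F\xi'^T+\xi F\xi'^T\in W .
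\end{align}
We divide by $c$ and reduce, which removes the last term. Denote by $P(z')$ and $P'(z')$ the $d\times d$ matrices obtained by evaluating the reductions of $\xi/c$ and $\xi'/c$ at $z'$. For all $z_j\in\Gamma$, we find
\begin{align}
 g(z')\,P(z')z_jz_j^T+f(z')\,z_jz_j^TP'(z')^T\in W_0 .
\end{align}
By (d), the matrices $g(z')P(z')$ and $f(z')P'(z')$ are scalar. Their $(1,1)$ entries vanish, so they are zero. Now $z'$ ranges over an irreducible variety on which $f$ and $g$ are non-zero functions. Therefore $P$ and $P'$ vanish identically, which contradicts the choice of $c$.
\end{proof}

\section{Undecidability of strict contraction}\label{Sec:Undecidable}

From here on we only use the statement of Proposition~\ref{Prop:rigid}, and we work over $\CC$. Choose rational linear maps $\Psi_1,\dots,\Psi_m$ from the dual space $Y^*$ to the symmetric matrices such that
\begin{align}
 \Psi_jh\in B^\perp,\qquad\langle\Psi_jh,X_iy\rangle=\delta_{ij}\,h(y).
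\end{align}
To a column vector $\lambda\in\QQ^m$, a row vector $\mu\in\QQ^m$ and a rational $m\times m$ matrix $A$, we associate a \textit{source}, a \textit{test} and a \textit{gate},
\begin{align}
 B_\lambda&=B+\Big\{\sum_i\lambda_iX_iy:y\in Y\Big\},\\
 T_\mu&=W^\perp+\Big\{\sum_j\mu_j\Psi_jh:h\in Y^*\Big\},\\
 G_A&=\MM_d\otimes B+W^\perp\otimes\MM_d\nonumber\\
 &\qquad+\spn_{h,y}\Big\{\sum_{i,j}A_{ij}\,\Psi_jh\otimes X_iy\Big\}. \label{Eq:gate}
\end{align}
We call the first tensor factor of a gate its \textit{entry} and the second its \textit{exit}. A source has only an exit and a test has only an entry. All of these will be parts of channel inputs. The three spaces are rational and closed under transposition. Sources and gates contain rational positive definite matrices.

Each source contains $B$ and each gate contains $\MM_d\otimes B$. These parts carry no information about $\lambda$ or $A$, and serve only to make Proposition~\ref{Prop:rigid} applicable. The remaining parts multiply matrices.

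\begin{proposition}\label{Prop:chain}
Let each of $S_1,\dots,S_n$ be a source or a gate. Then $S_1\otimes\dots\otimes S_n$ has no zero. The space $T_\mu\otimes S_1\otimes\dots\otimes S_n$ has a zero if and only if, for some $k\geq0$, there are $k+1$ distinct factors $G_{A_1},\dots,G_{A_k},B_\lambda$ with
\begin{align}
 \mu A_1\cdots A_k\lambda=0. \label{Eq:word}
\end{align}
In that case it has a zero $(\Omega,\Omega)$ with $\Omega$ real.
\end{proposition}
\begin{proof}
Up to the order of factors, $S_1\otimes\dots\otimes S_n$ contains $B^{\otimes n}\otimes\MM_N$, where the copies of $B$ sit on the exits. The first claim thus follows from Proposition~\ref{Prop:rigid} and Lemma~\ref{Lem:remove}.

We next compute what happens when a test is paired with an exit. The space $T_\mu$ annihilates $B_\lambda$ if and only if $\mu\lambda=0$. Pairing elements of $T_\mu$ with the exit of elements of $G_A$ gives matrices on the entry, and we claim that these span $T_{\mu A}$. Indeed, the first summand in Equation~\eqref{Eq:gate} gives zero. The second gives $W^\perp$, since $T_\mu\neq0$. Pairing the third with $w+\sum_i\mu_i\Psi_ih'$, where $w\in W^\perp$, gives
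\begin{align}
 h'(y)\sum_j(\mu A)_j\Psi_jh .
\end{align}

Assume that Equation~\eqref{Eq:word} holds. Link the test to the exit of $G_{A_1}$ by a vector $\omega$, the entry of $G_{A_1}$ to the exit of $G_{A_2}$, and so on, ending at the source. Put arbitrary non-zero real vectors on the unused factors. By Equation~\eqref{Eq:link} and the above computation, the resulting vector $\Omega$ gives a zero $(\Omega,\Omega)$.

We prove the converse by induction on $n$, for all $\mu$ at once. Let $(u,v)$ be a zero. Since $T_\mu\supseteq W^\perp$, Proposition~\ref{Prop:rigid} shows that $n\geq1$ and that $u=\omega\otimes u'$, $v=\omega\otimes v'$, where $\omega$ links the test to the exit of some $S_j$. If $S_j=G_A$, then $(u',v')$ is a zero of $T_{\mu A}\otimes\bigotimes_{i\neq j}S_i$, and the induction hypothesis applies. If $S_j=B_\lambda$, then $\mu\lambda=0$, because otherwise $(u',v')$ would be a zero of $\bigotimes_{i\neq j}S_i$.
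\end{proof}

Translated to channels, this determines exactly at which blocklengths strict contraction fails.

\begin{theorem}\label{Thm:main}
Let $A_1,\dots,A_g$ be rational $m\times m$ matrices and $\lambda\in\QQ^m$. There are a rational channel $\cN$ and, for every row vector $\mu\in\QQ^m$, a rational channel $\cM_\mu$ with the following properties.
\begin{enumerate}
\item $\cM_\mu$ can be computed from $\mu$, and its input and output dimensions depend only on $m$.
\item $C_0(\cN)=C_0(\cM_\mu)=0$.
\item $\eta_{\tr}(\cM_\mu\otimes\cN^{\otimes n})=1$ if and only if
\begin{align}
 \mu A_{i_1}\cdots A_{i_k}\lambda=0 \label{Eq:reach}
\end{align}
for some $0\leq k<n$ and some $i_1,\dots,i_k$.
\item In that case, $\cM_\mu\otimes\cN^{\otimes n}$ transmits a qubit perfectly.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be the join of $B_\lambda,G_{A_1},\dots,G_{A_g}$, and let $\cN$ realize $S$. Let $\cM_\mu$ realize
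\begin{align}
 R_\mu=\CC\Id+\MM_2\otimes T_\mu .
\end{align}
The first property is then part of Lemma~\ref{Lem:realize}. The second follows from Lemma~\ref{Lem:remove}, combined with Proposition~\ref{Prop:chain} for $\cN$, and with $R_\mu\supseteq\MM_2\otimes W^\perp$ and Proposition~\ref{Prop:rigid} for $\cM_\mu$.

If $\eta_{\tr}(\cM_\mu\otimes\cN^{\otimes n})=1$, then $\MM_2\otimes T_\mu\otimes S^{\otimes n}$ has a zero. By Lemma~\ref{Lem:remove}, so does the product of $T_\mu$ with at most $n$ of our sources and gates. Proposition~\ref{Prop:chain} gives Equation~\eqref{Eq:reach}.

Conversely, Equation~\eqref{Eq:reach} gives a real zero $(\Omega,\Omega)$ of $T_\mu\otimes S^{\otimes n}$. Encode $\psi\in\CC^2$ as $E\psi=\psi\otimes\Omega$. Then $E^\dagger FE$ vanishes for $F\in\MM_2\otimes T_\mu\otimes S^{\otimes n}$ and is scalar for $F\in\Id\otimes S^{\otimes n}$. A qubit is thus transmitted perfectly, and in particular $\eta_{\tr}=1$.
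\end{proof}

We now use a theorem of Mihailova~\cite{mihailova}: there is a finitely generated subgroup of $\mathrm{SL}_4(\ZZ)$ for which membership is undecidable.

\begin{theorem}\label{Thm:undecidable}
There is a fixed rational channel $\cN$ with $C_0(\cN)=0$ such that no algorithm decides, given a rational channel $\cM$, whether
\begin{align}
 \eta_{\tr}(\cM\otimes\cN^{\otimes n})<1\qquad\forall n .
\end{align}
This remains true if $\cM$ has suitable fixed dimensions and is promised to satisfy $C_0(\cM)=0$.
\end{theorem}
\begin{proof}
Let $U_1,\dots,U_g$ list the generators of Mihailova's subgroup and their inverses. For a $4\times4$ matrix $U$, let $\zeta(U)$ consist of the $16$ entries of $U$ followed by a $1$. There are integer matrices $J_i$ with $\zeta(U_iU)=J_i\zeta(U)$. We take $m=17^2$, $A_i=J_i\otimes J_i$ and $\lambda=\zeta(\Id)\otimes\zeta(\Id)$. Given $U_*\in\mathrm{SL}_4(\ZZ)$, we can compute $\mu$ such that, for all $U$,
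\begin{align}
 \mu\big(\zeta(U)\otimes\zeta(U)\big)=\sum_{a,b}(U-U_*)_{ab}^2 .
\end{align}
Equation~\eqref{Eq:reach} then says that $U_{i_1}\cdots U_{i_k}=U_*$, and the claim follows from Theorem~\ref{Thm:main}.
\end{proof}

\subsection{Example}

Already one $2\times2$ matrix gives something of interest. For an integer $r\geq0$, take
\begin{align}
 A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad\lambda=\begin{pmatrix}0\\1\end{pmatrix},\quad\mu=(1,-r).
\end{align}
Then $\mu A^k\lambda=k-r$, and so $\eta_{\tr}(\cM_\mu\otimes\cN^{\otimes n})=1$ exactly for $n\geq r+1$. The $r+2$ channels $\cM_\mu,\cN,\dots,\cN$ together transmit a qubit perfectly, while no proper subcollection of them, each used once, transmits even a bit. This is the multipartite superactivation of one-shot zero-error quantum capacity that was constructed for three channels in~\cite{shirokov2}. Here it is obtained for any prescribed number of channels, in dimensions that do not depend on that number.

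\section{Applications and Extensions}\label{Sec:Applications}

\subsection{Limits of Doeblin-type criteria}

For a fixed $n$, Equation~\eqref{Eq:zero} turns strict contraction into a question about polynomial equations with rational coefficients, which is decidable. The channels $\cM$ that violate Equation~\eqref{Eq:Question} can therefore be enumerated. This has the following consequence.

\begin{corollary}
Let $\cN$ be as in Theorem~\ref{Thm:undecidable}. The rational channels $\cM$ that satisfy Equation~\eqref{Eq:Question} are not recursively enumerable. For those that violate it, the smallest violating $n$ has no upper bound computable from $\cM$.
\end{corollary}
\begin{proof}
Either an enumeration or a bound would give a decision procedure.
\end{proof}

Consider any method that proves Equation~\eqref{Eq:Question} from a finite certificate that can be checked by an algorithm. It may use positive or hermitian minorizations, transposition, blocks of channel uses, or any level of a hierarchy. If the method is sound, then it misses some true instance.

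\subsection{Transmission at positive rates}

Duan showed that a single noiseless qubit can unlock a large zero-error quantum rate in a channel with $C_0=0$~\cite{duan}. Adding a block of this kind widens the gap between the two cases.

\begin{corollary}\label{Cor:rate}
There is a constant $c$ such that, for every $q\geq2$, the channel $\cN$ in Theorem~\ref{Thm:undecidable} can be chosen with input dimension $16q+c$ and with the following further promise. Either Equation~\eqref{Eq:Question} holds, or there is an $n_0$ such that $\cM\otimes\cN^{\otimes n}$ perfectly transmits a quantum system of dimension $q^{n-n_0}$ for all $n\geq n_0$.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{Thm:main}, add to the join the space
\begin{align}
 D=\CC\Id+\sltwo\otimes\MM_q\otimes\MM_2 .
\end{align}
By Lemma~\ref{Lem:remove}, factors $D$ can be removed from any product that has a zero. Theorem~\ref{Thm:main} therefore remains valid for the new channel.

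Assume that Equation~\eqref{Eq:reach} holds, and place $\Omega$ on the test and the first $n_0=k+1$ uses of $\cN$. All later uses are assigned to the block $D$, with the message in the factors $\CC^q$. We maximally entangle the qubit of $R_\mu$ with the first qubit of the first $D$, and the last qubit of each $D$ with the first qubit of the next. The final qubit is put in a fixed state.

Consider a product operator whose factor in $R_\mu$, and in each $D$, is either $\Id$ or a product operator from the second summand. If the factor in $R_\mu$ is from the second summand, the operator vanishes on the code because of $\Omega$. Otherwise, look at the first $D$ whose factor is from the second summand. It pairs a traceless matrix with $\Id$ in Equation~\eqref{Eq:link}, which again gives zero. If there is no such $D$, the compression to the code is scalar.
\end{proof}

\subsection{Codes for a single channel}

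So far, the test was used once by assumption. We can also enforce this by counting: a code that is as large as possible contains two codewords that differ in only one position.

\begin{theorem}\label{Thm:single}
No algorithm decides, given a rational channel $\cK$, whether $\cK^{\otimes n}$ has a zero-error code with $2^n$ codewords for some $n\geq1$. This remains true in suitable fixed dimensions, and under the promise that the largest code size is either at most $2^{n-1}$ for all $n\geq1$, or equal to $2^n$ for all large $n$.
\end{theorem}
\begin{proof}
Let $S$ be the join from Theorem~\ref{Thm:main}, for the data in the proof of Theorem~\ref{Thm:undecidable}. Let $\mathbb{D}_2$ be the diagonal $2\times2$ matrices and $G_{\Id}$ the gate of the identity matrix. We let $\cK$ realize
\begin{align}
 \big(\mathbb{D}_2\otimes G_{\Id}+\MM_2\otimes T_\mu\otimes\MM_d\big)\otimes S. \label{Eq:single}
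\end{align}
We call the first qubit the \textit{label} and the next two factors the \textit{relay}. The space is invariant under left and right multiplication by the two label projectors. After undoing the matrix $L$ of Lemma~\ref{Lem:realize}, we may therefore replace every codeword by a non-zero component with a definite label string in $\{0,1\}^n$.

Two codewords with the same string would give a zero of $(G_{\Id}\otimes S\otimes\MM_4)^{\otimes n}$. This is excluded by Lemma~\ref{Lem:remove} and Proposition~\ref{Prop:chain}, so there are at most $2^n$ codewords. Two codewords whose strings differ in exactly one position give a zero of
\begin{align}
 T_\mu\otimes\MM_d\otimes G_{\Id}^{\otimes(n-1)}\otimes(S\otimes\MM_4)^{\otimes n}.
\end{align}
By the same two results, Equation~\eqref{Eq:reach} then has a solution. If it has none, the strings have pairwise Hamming distance at least two, and there are at most $2^{n-1}$ codewords.

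Now assume that Equation~\eqref{Eq:reach} holds and let $n>k$. Using $k+1$ of the factors $S$, link the source and the gates as in Proposition~\ref{Prop:chain}. Link the free exit of this chain to the entry of the first relay, the exit of that relay to the entry of the second, and so on. Put fixed non-zero real vectors on all remaining factors and call the result $\Omega$. Our codewords are $|x\rangle\otimes\Omega$ for $x\in\{0,1\}^n$.

For $x\neq x'$, the $(x,x')$ block of the $n$-th power of Equation~\eqref{Eq:single} is spanned by products in which each relay carries an element of $G_{\Id}$ or a product operator from $T_\mu\otimes\MM_d$. The second kind occurs at least once. At its first occurrence, the test $T_\mu$ is linked to the source through identity gates and the gates of our solution. The matrix element thus vanishes by the computation in Proposition~\ref{Prop:chain}, and we have a zero-error code with $2^n$ codewords.
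\end{proof}

\section{Conclusions}\label{Sec:Conclusions}

We have shown that strict contraction of the family $\cM\otimes\cN^{\otimes n}$ is undecidable, although each of its members can be checked and the classical question is trivial. The loss in tensorizing bounds such as the Doeblin bound of~\cite{hirche} is therefore unavoidable. No amount of computation turns them into an exact criterion. The same construction shows that the existence of a zero-error code of rate one for a single channel is undecidable.

Two problems remain. The first is whether $C_0(\cN)>0$ is itself undecidable. Our argument would need a version of Proposition~\ref{Prop:rigid} with many copies of $W^\perp$. Modulo $p$ this space has zeros of its own, and we do not know how to control the zeros of its tensor powers. For the same reason, Theorem~\ref{Thm:single} makes no claim that $C_0(\cK)<1$ in the negative case. The second problem concerns size. Our construction has $d=O(m)$ with $m=289$, so the channels are of fixed but large dimension. It would be interesting to find the smallest dimension in which the question becomes undecidable.

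\appendices

\section{Proof of Lemma~\ref{Lem:realize}}\label{App:realize}

\begin{proof}
By Lagrange's theorem, a positive rational $a$ is a sum of four rational squares. Multiplication by the corresponding quaternion is a rational $4\times4$ matrix $H$ with $H^TH=a\Id_4$. A rational positive definite matrix $P$ can be diagonalized by a rational congruence. Hence $P\otimes\Id_4=R^TR$ for an invertible rational $R$ that we can compute. Keeping only every fourth column of $R$, we also see that $P$ is the Gram matrix of rational vectors.

Apply this to the given $P\in S$ and let $L=R^{-1}$. Then $S'=L^T(S\otimes\MM_4)L$ is rational, is closed under transposition and contains $\Id$. Choose rational matrices $F_1,\dots,F_r$ of operator norm less than one that span $S'$, with $r=(4D)^2$ and repetitions allowed. There are rational matrices $K_a,K'_a$, of a size that depends only on $D$, such that
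\begin{align}
 \frac1{2r}\begin{pmatrix}\Id&F_a\\F_a^T&\Id\end{pmatrix}=\begin{pmatrix}K_a&K'_a\end{pmatrix}^T\begin{pmatrix}K_a&K'_a\end{pmatrix}.
\end{align}
The operators $|a\rangle\otimes K_a$ and $|a\rangle\otimes K_a'$ are the Kraus operators of a channel. Its confusability graph is $\spn\{\Id,F_a,F_a^T\}=S'$.
\end{proof}

\section{Proof of Lemma~\ref{Lem:curve}}\label{App:curve}

\subsection{Choice of the curve and the maps}

A general plane quartic is smooth, has genus three and has no non-trivial automorphism~\cite{poonen1}. Quartic forms that change sign on $\mathbb{R}^3$ form a non-empty open set in the Euclidean topology. We can therefore choose such a curve $C$ over $\QQ$ with a real point. For $e\geq3$, embed it by the complete linear system of $\mathcal{O}_C(e)$ into $\PP^{d-1}$, where $d=4e-2$. We use the fact that the ideal of a smooth curve of genus $\gamma$, embedded by a complete linear system of degree at least $3\gamma+1$, is generated by quadrics~\cite{mumford}.

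Let $Y$ be the span of the matrices $xx^T$ with $x$ in the cone over $C$. Within the symmetric matrices, $Y$ is the annihilator of the quadrics through $C$. It is thus rational, and over $\CC$ the cone $\Gamma$ is exactly the cone over $C$. By Riemann--Roch,
\begin{align}
 r=\dim Y\leq8e-2=2d+2 .
\end{align}
A smooth curve with one real point has infinitely many, so the real points span $\mathbb{R}^d$. Hence $Y$ contains a positive definite matrix, and by density a rational one.

The symmetric matrices that annihilate the Hankel matrices form a rational space $\Sigma$ of dimension $(d-1)(d-2)/2$. The Zariski closure $\Xi$ of $Y+\{\text{matrices of rank}\leq2\}$ is a cone of dimension at most $r+4d$. Choose $e$, with $e=O(m)$, so large that
\begin{align}
 (m+1)r+r+4d\leq\tfrac12(d-1)(d-2).
\end{align}
A general subspace of $\Sigma$ of dimension $(m+1)r$ then meets $\Xi$ only in $0$. Rational points are Zariski dense in the Grassmannian, so there is a rational subspace with this property. We write it as $X_0Y\oplus\dots\oplus X_mY$ with injective rational maps $X_i$. Since $Y\subseteq\Xi$, the sum $V$ is direct.

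\subsection{The properties over $\CC$}

Property (a) is clear. For (b), let a matrix of rank at most two be $y+X$, with $y\in Y$ and $X\in\bigoplus_iX_iY$. Then $X\in\Xi$, so $X=0$.

For (c), the irreducible curve $C$ is not a line, so $\Gamma$ contains no plane. If $P\Gamma\subseteq\Gamma$ and $P$ has rank at least two, then $P$ induces a non-constant rational map from $C$ to itself. This extends to a morphism, which has degree one by the Riemann--Hurwitz formula. It is thus an automorphism, and hence the identity. All non-zero points of $\Gamma$ are then eigenvectors of $P$, so $P$ is scalar by (a).

Next, we observe that for $0\neq x\in\Gamma$,
\begin{align}
 ax^T+xb^T\in V\;\Longrightarrow\;a-b\in\CC x,\;\;a\in T_x\Gamma, \label{Eq:tangent}
\end{align}
where $T_x\Gamma$ is the tangent space. Indeed, the matrix lies in $Y$ by (b). It is therefore symmetric, which gives the first claim. Pairing it with the symmetric matrix $Q$ of a quadric through $C$ then gives $x^TQa=0$. These quadrics generate the ideal, so $a$ is tangent.

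In the situation of (d), Equation~\eqref{Eq:tangent} shows that the vector field defined by $P$ on $\PP^{d-1}$ is tangent to $C$. A curve of genus three has no non-zero regular vector field. Hence $Px\in\CC x$ on $\Gamma$, and then also $P'x\in\CC x$. Both matrices are scalar.

\subsection{Reduction modulo $p$}

Properties (b), (c), (d) and the spanning part of (a) are first-order statements with rational coefficients. They hold over $\overline{\FF}_p$ for all large $p$ by the Lefschetz principle.

Let $\mathcal{Z}\subseteq\PP^{d-1}\times\PP^{d-1}$ be the scheme defined by the bilinear equations $ab^T\in W_0$. By (b), its complex points form the diagonal copy of $C$. By Equation~\eqref{Eq:tangent}, its tangent spaces are one-dimensional. Thus $\mathcal{Z}$ is smooth and geometrically irreducible over $\QQ$. Both properties spread out~\cite[Section~3.2]{poonen2}: for all large $p$, the same equations define a smooth scheme over $\ZZ_p$ with geometrically irreducible fibres. By (b), the points of the special fibre correspond to the lines in $\Gamma$, which completes (a).

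Finally, let $O$ be the ring of integers of a finite extension of $\QQ_p$. By smoothness and Hensel's lemma~\cite[Section~3.5]{poonen2}, every point of $\mathcal{Z}$ over $O/pO$ lifts to a point over $O$. A pair $(a,b)$ as in (f) has entries in some such $O$ and defines a point over $O/pO$. Lifting it gives $(a_0,b_0)$. For (e), take a non-zero $x\in\Gamma$ and lift the point $(x,x)$ over an unramified extension. We obtain lifts $a_0,b_0$ of $x$ with $a_0b_0^T\in W_0$. By (b) in characteristic zero, this matrix lies in $Y$. It is thus symmetric, so $b_0$ is parallel to $a_0$ and $a_0a_0^T\in Y$. \hfill$\square$

\end{document}
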